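# Stability and instability of the Chapman–Kolmogorov equations for finite-state, inhomogeneous processes

Claude

*Autonomous unpublished manuscript*

Nonparametric estimates of transition probabilities usually violate the Chapman–Kolmogorov equations. Suppose the violation is at most $\epsilon$ in total variation, uniformly in the times and the starting state. Must the estimates be close, in the same sense, to the transition probabilities of an inhomogeneous Markov process on the same $q$ states? We show that, when the number of time points is unrestricted, the worst-case distance converges to exactly $(q-2)/(q-1)$ as $\epsilon\to0$. Thus the answer is affirmative only for binary processes, for which the distance is at most $14\epsilon$. Stability is restored for every $q$ if the estimates are compatible, to within $\epsilon$, with state probabilities that are bounded away from zero. The distance is then $O(\epsilon^{1/2})$, without any assumption of mixing or smoothness, and the exponent is best possible for each $q\geqslant3$.

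*Keywords:* binary time series; Chapman–Kolmogorov equations; Hyers–Ulam stability; state probability; transition probability

## 1. Introduction

Hall and Bura (2004), motivated by records of the presence or absence of a fossil species, proposed nonparametric estimators of the transition probabilities of an inhomogeneous Markov process. They pointed out that the estimators do not satisfy the Chapman–Kolmogorov equations, and so cannot be used directly for simulation. Their remedy was to multiply the estimated matrices along a grid that is neither too fine nor too coarse.

Unlike the error of estimation, the amount by which the equations fail can be computed from the estimates. It is therefore natural to ask what can be concluded when that amount is small. In particular, is there a Markov process whose transition probabilities are near the estimates at all pairs of times? The difficulty is that small discrepancies may accumulate over many steps, and the process need not mix quickly enough to forget them.

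The answer depends on two features of Hall and Bura's work that might appear incidental. Their data are binary, and their condition (4.5) bounds the state probabilities away from zero. We shall show that either feature ensures a positive answer. With three or more states and no such bound the answer is negative, and we determine the limiting size of the failure exactly. The problem is formulated in Section 2. Section 3.1 describes two processes that exhibit the obstructions, leading to the main results in Section 3.2. Proofs are in Section 4 and the Appendix.

Chapman–Kolmogorov discrepancies are used to check Markov models by Aït-Sahalia *et al.* (2010), Prinz *et al.* (2011) and, in the inhomogeneous case, Rovirosa and Schmolze (2026). Our question is one of stability in the sense of Hyers (1941). Existing ways of controlling accumulated error require uniform ergodicity (Mitrophanov 2005), or discrepancies that vanish sufficiently fast on short intervals (Feyel *et al.* 2008). The closest work we know concerns a single, almost idempotent map, which corresponds to matrices that do not depend on the times. Answering a question of Kitaev (2024), Li *et al.* (2026) show that an almost idempotent quantum channel is near an idempotent one if its number of slow modes is bounded, and that this can fail otherwise. In our problem, time dependence destroys stability in dimension three.

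## 2. Approximate transition probabilities

### 2.1. Model, and measures of discrepancy

The states are $0,\ldots,q-1$, where $q\geqslant2$, and the time set $\mathcal T$ is any subset of the real line. A *family* $P$ consists of stochastic matrices $P(s,t)$, for $s<t$ in $\mathcal T$. We put $P(t,t)=I$. The family of a process $X$, not necessarily Markovian, is given by $P_{ij}(s,t)=\Pr\{X(t)=j\mid X(s)=i\}$.

For matrices and row vectors write $\|M\|=\frac12\max_i\sum_j|M_{ij}|$. The distance between two stochastic matrices is then the largest total variation distance between corresponding rows. Define the *defect*

$$\operatorname{def}(P)=\sup_{s<t<u}\|P(s,t)P(t,u)-P(s,u)\|.$$

A family is *exact* if its defect is zero, that is, if it is the transition function of a Markov process. Put

$$\operatorname{dist}(P)=\inf_{Q\text{ exact}}\ \sup_{s<t}\|Q(s,t)-P(s,t)\|,\qquad \omega_q(\epsilon)=\sup\{\operatorname{dist}(P):\operatorname{def}(P)\leqslant\epsilon\},$$

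where the last supremum is over all time sets and all families on $q$ states. These quantities involve only two-time distributions. Even a process whose family is exact need not itself be Markovian (Feller 1959).

The set of families is compact in the product topology, and each Chapman–Kolmogorov equation is a closed condition involving three times. Hence the infimum is attained, and $\operatorname{dist}(P)$ is the supremum of its values on finite subsets of $\mathcal T$. In proving upper bounds we may therefore take $\mathcal T$ finite.

For a column vector $g$, let $|g|=\max_j|g_j|$ and $\operatorname{osc}g=\max_j g_j-\min_j g_j$. If $E$ has zero row sums, then $\|E\|$ is the least constant for which $|Eg|\leqslant\|E\|\operatorname{osc}g$ for all $g$. Multiplication by stochastic matrices does not increase $\|\cdot\|$. So if $Q$ is exact and $e(s,t)=\|Q(s,t)-P(s,t)\|$, then

$$e(s,u)\leqslant e(s,t)+e(t,u)+\operatorname{def}(P),\qquad s\leqslant t\leqslant u.\tag{2.1}$$

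### 2.2. Multiplication along a grid

For general families, choosing a grid does not solve the problem. Let $q=2$, let $F$ interchange the states, and let $U$ have all entries equal to $\frac12$. On the integers put

$$P(s,t)=(1-\epsilon)F^{t-s}+\epsilon U.$$

Both $\operatorname{def}(P)$ and $\operatorname{dist}(P)$ are at most $\epsilon/2$. A chain that moves only at grid points has error $1-\epsilon/2$ at any step omitted from the grid. If no step is omitted, products of the one-step matrices converge to $U$. Every grid therefore gives an error of at least $(1-\epsilon)/2$. The matrices must be altered before they are multiplied.

## 3. Theoretical properties

### 3.1. Archetypal processes

Both processes have $q\geqslant3$ states. The first remembers its 'home' state for ever, although its one-step probabilities suggest that it should forget.

Let $0<\epsilon\leqslant1/(2q)$, and choose an integer $L\geqslant2$ so large that $\gamma=\epsilon^{1/L}\geqslant1-1/(2q)$. Divide the times $1,2,\ldots$ into rounds of length $L$, and label the rounds cyclically by $2,\ldots,q-1$. Draw a home $H$ uniformly from $\{1,\ldots,q-1\}$. In each round the process is in state $0$ at the first $V$ times, and in state $H$ at the remaining times. Given $H$, the values of $V$ in different rounds are independent. In a round labelled $i$ their distribution is as follows:

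- if $H=i$, then $\Pr(V\geqslant v)=\gamma^v-\epsilon$ for $1\leqslant v\leqslant L$;
- if $H=1$, then $V=L$ with probability $\epsilon$, and $V=0$ otherwise;
- for all other homes, $V=0$.

The second process moves around a cycle, with a short delay in each move. Let $N(t)$ count the points in $(0,t]$ of a stationary renewal process whose gaps are sums of two independent exponential variables, with means $1$ and $\theta$. Let $X(0)$ be uniform on the $q$ states and independent of $N$. For $0\leqslant t\leqslant1$, put $X(t)=X(0)+N(t)$ modulo $3$ if $X(0)\in\{0,1,2\}$, and $X(t)=X(0)$ otherwise.

### 3.2. Main theoretical results

Throughout, $0<\epsilon\leqslant1$, and $C$ denotes an absolute constant whose value may change between appearances.

**Theorem 3.1.** *For each $q\geqslant2$,*

$$\frac{q-2}{q-1}\leqslant\omega_q(\epsilon)\leqslant\frac{q-2}{q-1}+Cq^5\epsilon^{1/8}.$$

*If $q\geqslant3$ and $\epsilon\leqslant1/(2q)$, the first process of Section 3.1 has all state probabilities at least $\epsilon/q$, and its family satisfies $\operatorname{def}(P)\leqslant\epsilon$ and $\operatorname{dist}(P)\geqslant(q-2)/(q-1)$.*

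Every family is within $(q-1)/q$ of the exact family whose entries all equal $1/q$. In the worst case, then, a vanishing defect improves this trivial bound only by replacing $q$ with $q-1$.

**Theorem 3.2.** *In the binary case, $\epsilon/3\leqslant\omega_2(\epsilon)\leqslant14\epsilon$.*

The following assumption is the analogue, for an arbitrary family, of Hall and Bura's condition (4.5).

**Assumption 3.1.** *There are probability vectors $p(t)$, with all components at least $\kappa>0$, such that $\|p(s)P(s,t)-p(t)\|\leqslant\epsilon$ whenever $s<t$.*

It holds for the family of any process whose state probabilities are at least $\kappa$. It also holds, with $\kappa=1/q$, for any doubly stochastic family.

**Theorem 3.3.** *(a) If $\operatorname{def}(P)\leqslant\epsilon$ and Assumption 3.1 holds, then*

$$\operatorname{dist}(P)\leqslant Cq^3\kappa^{-2}\epsilon^{1/2}.$$

*(b) For each $q\geqslant3$ there is $c(q)>0$ such that, for every $\epsilon\in(0,1]$, some process with uniform state probabilities has $\operatorname{def}(P)\leqslant\epsilon$ and $\operatorname{dist}(P)\geqslant c(q)\epsilon^{1/2}$.*

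These results are deterministic, and so apply to any estimator $\hat P$ whose values are stochastic matrices. For example, if a binary estimator is uniformly within $\rho$ of the true family $P$, then $\operatorname{dist}(P)\leqslant\rho+14\operatorname{def}(\hat P)$, whether or not the process is Markovian. Theorem 3.1 shows that no such guarantee is available for three states without further assumptions.

We have not determined the best dependence on $\kappa$. For fixed $q$, the theorems give stability when $\epsilon=o(\kappa^4)$, and instability when $\kappa=\epsilon/q$.

## 4. Technical arguments

The lower bound in Theorem 3.1, and Theorem 3.3(b), are proved in the Appendix. In this section $\mathcal T$ is finite, and intervals are intervals of $\mathcal T$.

**Proof of the upper bound in Theorem 3.1.** We use Theorem 3.3(a), which is proved independently below. Assume $\epsilon<1$ and put $\tau=\epsilon^{1/8}$. Let $c_0$ be the first time. Let $c_k$ be the first time after $c_{k-1}$, if there is one, at which $P(c_{k-1},c_k)$ has a column with no entry exceeding $\tau$. Choose one such column, and let $\nu_k$ be the uniform distribution on the other $q-1$ states.

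The times $c_k$ are the left endpoints of blocks that partition $\mathcal T$. On the block beginning at $c_k$, Assumption 3.1 holds with $\kappa=\tau/q$ if $p(t)$ is the average of the rows of $P(c_k,t)$. Each block therefore carries an exact family within $\rho=Cq^5\tau^{-2}\epsilon^{1/2}$ of $P$. Join these families by the one-step matrices of $P$, obtaining an exact family $Q^0$. If $(s,t]$ contains $m$ of the $c_k$, then (2.1) gives

$$\|Q^0(s,t)-P(s,t)\|\leqslant(m+1)\rho+2m\epsilon.$$

Define $Q$ by running this chain with one change. On arrival at each $c_k$, $k\geqslant1$, the state is replaced, independently with probability $\tau$, by a draw from $\nu_k$.

Start in state $i$ at time $s$, and condition on the time of the last replacement in $(s,t]$. Let $W$ count the $c_k$ in $(s,t]$ that follow it, or all of them if there is no replacement. Then $\mathrm E(W+1)\leqslant1/\tau$. If there is no replacement, the conditional law at time $t$ is within $(W+1)(\rho+2\epsilon)$ of row $i$ of $P(s,t)$. The probability that the last replacement is at the first $c_k$ in $(s,t]$ is at most $\tau$.

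Otherwise it is at some $c_k$ with $c_{k-1}>s$, and the conditional law is $\nu_kQ^0(c_k,t)$. Let $\mu$ be row $i$ of $P(s,c_{k-1})P(c_{k-1},c_k)$. It gives mass at least $1-\tau$ to the support of $\nu_k$. Since $\min\{\mu_j,1/(q-1)\}\geqslant\mu_j/(q-1)$,

$$\|\mu-\nu_k\|\leqslant1-\frac{1-\tau}{q-1}\leqslant\frac{q-2}{q-1}+\tau.$$

Moreover, $\mu P(c_k,t)$ is within $2\epsilon$ of row $i$ of $P(s,t)$. The conditional error is thus at most $(q-2)/(q-1)+\tau+(W+1)(\rho+2\epsilon)$. Averaging over the three cases gives

$$\|Q(s,t)-P(s,t)\|\leqslant\frac{q-2}{q-1}+2\tau+\frac{\rho+2\epsilon}{\tau},$$

as required. □

**Proof of Theorem 3.2.** The triangle inequality gives $\operatorname{def}(P)\leqslant3\operatorname{dist}(P)$. The lower bound follows on taking $P(0,1)=P(1,2)=I$ and $P(0,2)=(1-\epsilon)I+\epsilon F$.

For the upper bound, identify a stochastic matrix $M$ with the affine map $x\mapsto M_{01}+(M_{11}-M_{01})x$ of $[0,1]$ into itself. Products become compositions, and our distance becomes the uniform distance. Let $\phi_{st}$ correspond to $P(s,t)$.

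Let $d$ be the last time. Take the longest interval $[c,d]$ throughout which $\phi_{sd}$ has slope at least $\frac12$ in absolute value. Remove this block and repeat. Number the blocks $[c_k,d_k]$ from left to right. The slope of $\phi_{d_{k-1}d_k}$ is then less than $\frac12$ in absolute value.

In a block $[c,d]$, let $I_t$ be the range of $\phi_{td}$, and let $I'_t$ be the smallest interval containing $I_s$ for all $s\in[c,t]$. Since $\phi_{sd}$ is within $\epsilon$ of $\phi_{td}\circ\phi_{st}$, the endpoints of $I'_t$ are within $\epsilon$ of those of $I_t$. Let $\psi_t$ map $[0,1]$ affinely onto $I'_t$, with the orientation of $\phi_{td}$. Then $\psi_t$ is within $\epsilon$ of $\phi_{td}$, its slope is at least $\frac12$ in absolute value, and $\psi_d$ is the identity.

The intervals $I'_t$ increase with $t$, so the maps $\psi_t^{-1}\circ\psi_s$ define an exact family $Q$ on the block. As $\psi_t\circ\phi_{st}$ is within $3\epsilon$ of $\psi_s$, we have $e(s,t)\leqslant6\epsilon$. Also $e(s,d)\leqslant\epsilon$.

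Join the blocks by putting $Q(d_{k-1},c_k)=P(d_{k-1},c_k)$. By (2.1), $e(s,t)\leqslant7\epsilon$ and $e(s,d_k)\leqslant2\epsilon$ for $d_{k-1}\leqslant s<t\leqslant d_k$. For $s<d_{k-1}$, the bound on the slope improves (2.1) to

$$e(s,d_k)\leqslant\tfrac12e(s,d_{k-1})+3\epsilon.$$

Hence $e(s,d_k)\leqslant6\epsilon$ whenever $s\leqslant d_k$. A last application of (2.1) gives $e(s,t)\leqslant14\epsilon$. □

**Proof of Theorem 3.3(a).** On any time interval, either the states split into two nearly isolated groups, which we treat by induction, or a certain potential decreases. Errors will be charged to these decreases, whose sum does not grow with the number of time points.

Three ingredients are borrowed. The groups resemble the sets in the decomposition–separation theorem (see Sonin 2008). The conditioning in Step 1 is a version of Doob's $h$-transform. The potential, a sum of pairwise absolute differences, is adapted from the weight lemma of Braverman *et al.* (2014).

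Put

$$\eta=q\kappa^{-2}\epsilon^{1/2},\qquad \ell=\kappa\epsilon^{1/2}/q,$$

so that $\epsilon=\eta\kappa\ell$ and $\epsilon^{1/2}\leqslant\eta\kappa$. We may assume that $q^2\eta\leqslant\eta_0$, a small absolute constant, since otherwise the result follows from $\operatorname{dist}(P)\leqslant1$. Constants implied by $O(\cdot)$ in this proof are absolute.

Let $J_{ij}(s,t)=p_i(s)P_{ij}(s,t)$. Its row sums are at least $\kappa$, and its $j$th column sum is within $\epsilon$ of $p_j(t)$. The *leak* of a pair of sets $(A_s,A_t)$ is the sum of $J_{ij}(s,t)$ over pairs for which exactly one of $i\in A_s$ and $j\in A_t$ holds.

For $1\leqslant r\leqslant q$ and $a<b$, a *tube of order $r$* on $[a,b]$ is a sequence $A$ of non-empty sets $A_t$, each with at most $r$ states, such that every pair $(A_s,A_t)$ has leak at most $2(q-r)\ell$. The whole state space is a tube of order $q$.

Leaks of tubes do not exceed $2\kappa\epsilon^{1/2}$. Hence, from any state, $P(s,t)$ crosses the boundary of a tube with probability at most $2\epsilon^{1/2}$. Also, the restriction of $J(s,t)$ to $A_s\times A_t$ has row and column sums at least $\kappa/2$.

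*Step 1: Conditioning on a tube.* For a tube $A$ on $[a,b]$, put

$$h_t(j)=\sum_{k\in A_b}P_{jk}(t,b),\qquad u_t(j)=\sum_{i\in A_a}p_i(a)P_{ij}(a,t).$$

For $i\in A_s$ and $j\in A_t$, define

$$P^A_{ij}(s,t)=\frac{P_{ij}(s,t)h_t(j)}{Z_i(s,t)},\qquad w_t(j)=u_t(j)h_t(j),\qquad J^A_{ij}(s,t)=w_s(i)P^A_{ij}(s,t),$$

where $Z_i(s,t)$ makes the row sum equal to $1$. The mass of $w_t$ is at most $1$. On $A_t$, the leak bound gives $h_t(j)=1+O(\epsilon^{1/2})$ and $u_t(j)=\{1+O(\epsilon^{1/2})\}p_j(t)$. Therefore, on $A_s\times A_t$,

$$P^A_{ij}=\{1+O(\epsilon^{1/2})\}P_{ij},\qquad J^A_{ij}=\{1+O(\epsilon^{1/2})\}J_{ij}.\tag{4.1}$$

In particular, each row of $P^A$ is within $O(\epsilon^{1/2})$ of the corresponding row of $P$. We claim that also

$$\operatorname{def}(P^A)=O(\epsilon),\qquad\|w_sP^A(s,t)-w_t\|=O(\epsilon).\tag{4.2}$$

The probability of leaving the tube in one transition and returning in the next is at most $4\epsilon$. Thus $Z_i(s,t)=h_s(i)+O(\epsilon)$, and replacing $Z_i(s,t)$ by $h_s(i)$ changes $P^A$ by $O(\epsilon)$ in norm. After this replacement, the entries of $P^A(s,t)P^A(t,u)$ and $w_sP^A(s,t)$ become

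$$\frac{h_u(k)}{h_s(i)}\sum_{j\in A_t}P_{ij}(s,t)P_{jk}(t,u),\qquad h_t(j)\sum_{i\in A_s}u_s(i)P_{ij}(s,t).$$

Extending each sum to all states costs $O(\epsilon)$ in norm, again by the bound on leaving and returning. Now $\operatorname{def}(P)\leqslant\epsilon$ gives (4.2).

*Step 2: The potential.* For a non-negative matrix $M$, define

$$\Delta(M,g)=\sum_{i,i'}\Bigg\{\sum_{j,j'}M_{ij}M_{i'j'}|g_j-g_{j'}|-\Bigg|\sum_{j,j'}M_{ij}M_{i'j'}(g_j-g_{j'})\Bigg|\Bigg\}.$$

The quantity in braces is twice the smaller of the two sums $\sum_{j,j'}M_{ij}M_{i'j'}(g_j-g_{j'})_\pm$. Hence $\Delta$ is non-decreasing in each entry of $M$. It is also homogeneous of degree two in $M$. Retaining only the terms with $i=i'$ gives

$$\Delta(M,g)\geqslant\sum_i\sum_{j,j'}M_{ij}M_{ij'}|g_j-g_{j'}|.\tag{4.3}$$

For $g$ defined on $A_t$, write

$$\Delta_{st}(g)=\Delta\{J^A(s,t),g\},\qquad\Phi_t(g)=\sum_{j,j'}w_t(j)w_t(j')|g_j-g_{j'}|.$$

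Then $\Delta_{st}(g)\leqslant\operatorname{osc}g$ and $|\Phi_t(g)-\Phi_t(g')|\leqslant2|g-g'|$. By the second part of (4.2),

$$\Delta_{st}(g)=\Phi_t(g)-\Phi_s\{P^A(s,t)g\}+O(\epsilon\operatorname{osc}g).\tag{4.4}$$

*Step 3: A dichotomy.* Let $A$ have order $r$. Say that a pair $c<d$ in $[a,b]$ *splits* if there are partitions $A_c=B_c\cup B'_c$ and $A_d=B_d\cup B'_d$ into non-empty sets, such that $J(c,d)$ gives mass at most $\ell$ to $(B_c\times B'_d)\cup(B'_c\times B_d)$.

If $(c,d)$ does not split, then for every $g$,

$$\Delta_{cd}(g)\geqslant\tfrac14\kappa\ell\operatorname{osc}g.\tag{4.5}$$

To see this, fix $x$ strictly between $\min g$ and $\max g$. For $i\in A_c$, let $m_i$ and $m'_i$ be the masses that row $i$ of $J(c,d)$ gives to $\{j\in A_d:g_j>x\}$ and $\{j\in A_d:g_j\leqslant x\}$. Partition $A_c$ according to whether $m_i\geqslant m'_i$. If both parts are non-empty, then $\sum_i\min(m_i,m'_i)>\ell$, because $(c,d)$ does not split. If one part is empty, the sum includes a whole column of the restricted matrix, and so is at least $\kappa/2>\ell$. Since $m_i+m'_i\geqslant\kappa/2$, it follows that $\sum_i2m_im'_i\geqslant\kappa\ell/2$. Integrating over $x$, and using (4.1) and (4.3), gives (4.5).

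If $(c,d)$ splits, we claim that the partitions extend to tubes $B$ and $B'$ of order $r-1$ on $[c,d]$, which partition each $A_t$.

The leak of $(B_c,B_d)$ is at most $\lambda=2(q-r)\ell+\ell$. For $t\in[c,d]$, consider the Markov chain $(Y_c,Y_t,Y_d)$ with initial law $p(c)$ and transition matrices $P(c,t)$ and $P(t,d)$. Put

$$f_t(j)=\Pr(Y_c\in B_c\mid Y_t=j),\qquad v_t(j)=\Pr(Y_d\in B_d\mid Y_t=j).$$

The probability that exactly one of $Y_c\in B_c$ and $Y_d\in B_d$ holds is at most $\lambda+\epsilon$, and $\Pr(Y_t=j)\geqslant\kappa-\epsilon$. So at every state,

$$f_t(1-v_t)+(1-f_t)v_t\leqslant\zeta\equiv\frac{\lambda+\epsilon}{\kappa-\epsilon}=O(\epsilon^{1/2}).$$

Define $B_t=\{j:v_t(j)>\frac12\}$. Then $v_t$ is within $\zeta$, and $f_t$ within $2\zeta$, of the indicator of $B_t$. In particular, the definition agrees with the given sets at $t=c$ and $t=d$.

For $c\leqslant s<t\leqslant d$, consider the analogous chain $(Y_c,Y_s,Y_t,Y_d)$. Say that two times disagree if the chain is in $B$ at exactly one of them. Given $Y_s$ and $Y_t$, the probability that $c$ agrees with $s$ and $t$ agrees with $d$ is at least $1-3\zeta$. Hence

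$$(1-3\zeta)\Pr(s,t\text{ disagree})\leqslant\Pr(c,d\text{ disagree})\leqslant\lambda+2\epsilon.$$

The law of $(Y_s,Y_t)$ is within $\epsilon$ of $J(s,t)$ in total variation, and $\lambda\zeta=O(\epsilon)$. The leak of $(B_s,B_t)$ is therefore at most

$$\lambda+O(\epsilon)\leqslant\lambda+\ell=2(q-r+1)\ell.$$

No $B_t$ is empty, since otherwise $(B_c,B_t)$ would have leak at least $\kappa$.

Construct $v'_t$ and $B'_t$ in the same way. The function $v_t+v'_t=P(t,d)1_{A_d}$ is within $O(\epsilon^{1/2})$ of both $1_{A_t}$ and $1_{B_t}+1_{B'_t}$. These last two functions take integer values, and so are equal. Thus $B_t$ and $B'_t$ partition $A_t$, and each has at most $r-1$ elements, proving the claim.

*Step 4: The induction.* Put $\beta_r=K_1r\eta$ and $\alpha_r=K_2r^2\eta$. We shall show that each tube $A$ of order $r$ on $[a,b]$ carries an exact family $Q$ of stochastic $A_s\times A_t$ matrices such that

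$$|\{Q(a,b)-P^A(a,b)\}g|\leqslant\beta_r\Delta_{ab}(g)\quad\text{for all }g,\tag{4.6}$$

$$\|Q(s,t)-P^A(s,t)\|\leqslant\begin{cases}\alpha_r&\text{if }s=a\text{ or }t=b,\\2\alpha_r&\text{otherwise.}\end{cases}\tag{4.7}$$

For the whole state space $P^A=P$, so (4.7) with $r=q$ proves the theorem.

The absolute constants are chosen in the order $K_1$, $K_2$, $\eta_0$. We require $\eta_0\leqslant K_1^{-2}$, which ensures that $\beta_q^2\leqslant\eta$. Consequently no constant $C$ below depends on $K_1$ or $K_2$. The case $r=1$ is trivial. Assume the assertion for $r-1$, and let $A$ have order $r$.

*Step 5: An interval that splits.* Suppose $(c,d)$ splits. We construct an exact $Q$ on $[c,d]$ satisfying

$$|\{Q(c,d)-P^A(c,d)\}g|\leqslant\beta\Delta_{cd}(g),\qquad\beta=\beta_{r-1}+C\eta,\tag{4.8}$$

and satisfying (4.7) with $c$, $d$ and $\alpha_{r-1}+C\eta$ in place of $a$, $b$ and $\alpha_r$.

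Take $B$ and $B'$ from Step 3, and let $Q'$ be the block-diagonal family formed from their inductive approximations. Let $R$ be block-diagonal with blocks $P^B(c,d)$ and $P^{B'}(c,d)$, and put $M=P^A(c,d)$. By (4.1) for the three tubes, and the monotonicity and homogeneity of $\Delta$,

$$|\{Q'(c,d)-R\}g|\leqslant(1+C\epsilon^{1/2})\beta_{r-1}\Delta_{cd}(g).\tag{4.9}$$

It remains to restore the transitions between $B$ and $B'$. Call $i\in A_c$ and $k\in A_d$ *matched* if both belong to $B$ or both to $B'$. For each $k$, the bound on column sums provides a matched state $\sigma(k)$ with $J_{\sigma(k)k}(c,d)\geqslant\kappa/(2q)$. Since $R_{ik}\leqslant C\kappa^{-1}J_{ik}(c,d)$, (4.1) and (4.3) give

$$|(Rg)_{\sigma(k)}-g_k|\leqslant\sum_{k'}R_{\sigma(k)k'}|g_{k'}-g_k|\leqslant Cq\kappa^{-2}\Delta_{cd}(g),$$

$$\sum_kR_{ik}|(Rg)_i-g_k|\leqslant\sum_{k,k'}R_{ik}R_{ik'}|g_{k'}-g_k|\leqslant C\kappa^{-2}\Delta_{cd}(g).$$

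Define a stochastic matrix $\Lambda$ on $A_c$ by the following rule. From $i$, draw $k$ from row $i$ of $M$. Stay at $i$ if $k$ is matched with $i$, and move to $\sigma(k)$ otherwise. Then

$$(\Lambda Rg-Mg)_i=\sum_{k\text{ matched}}(M_{ik}-R_{ik})\{(Rg)_i-g_k\}+\sum_{k\text{ unmatched}}M_{ik}\{(Rg)_{\sigma(k)}-g_k\},$$

where we have used $\sum_kR_{ik}\{(Rg)_i-g_k\}=0$. In the first sum, $|M_{ik}-R_{ik}|\leqslant C\epsilon^{1/2}R_{ik}$ by (4.1). In the second, the weights total $O(\epsilon^{1/2})$. Thus

$$|\Lambda Rg-Mg|\leqslant C\eta\Delta_{cd}(g),\qquad\|\Lambda-I\|=O(\epsilon^{1/2}).\tag{4.10}$$

Put $Q(c,t)=\Lambda Q'(c,t)$ for $t>c$, and $Q(s,t)=Q'(s,t)$ for $c<s<t$. This family is exact, and (4.9) and (4.10) give (4.8). The stated version of (4.7) follows from the induction hypothesis, since corresponding rows of $P^A$ and of $P^B$ or $P^{B'}$ differ by $O(\epsilon^{1/2})$.

*Step 6: Joining intervals.* If $(a,b)$ splits, Step 5 completes the induction for large enough $K_1$ and $K_2$. Suppose it does not.

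Put $c_0=a$. Given $c_k<b$, let $d_k$ be the largest $t\leqslant b$ such that $(c_k,t)$ splits, with $d_k=c_k$ if there is none. If $d_k<b$, let $c_{k+1}$ be the next time after $d_k$. Stop on reaching $b$. No pair $(c_k,c_{k+1})$ splits.

Use Step 5 on each non-degenerate interval $[c_k,d_k]$, put $Q(d_k,c_{k+1})=P^A(d_k,c_{k+1})$, and extend $Q$ by multiplication. Call the $c_k$ and $d_k$ *nodes*. Then (4.8) holds for every pair of adjacent nodes.

Fix nodes $x<y$ and a vector $g$ on $A_y$. List the nodes of $[x,y]$ as $z_0<\cdots<z_n$, and put

$$g^{(i)}=Q(z_i,y)g,\qquad D=\sum_{i=1}^n\Delta_{z_{i-1}z_i}(g^{(i)}),\qquad S=\sum_{i=1}^n\operatorname{osc}g^{(i)}.$$

Sum the differences $P^A(x,z_{i-1})g^{(i-1)}-P^A(x,z_i)g^{(i)}$, and apply (4.2) and (4.8), to obtain

$$|\{Q(x,y)-P^A(x,y)\}g|\leqslant\beta D+C\epsilon S.\tag{4.11}$$

Summing (4.4) over adjacent nodes, and using (4.8), shows that $D$ differs from $\Phi_y(g)-\Phi_x(g^{(0)})$ by at most $2\beta D+C\epsilon S$. By (4.4) and (4.11), the same is true of $\Delta_{xy}(g)$. Hence

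$$|D-\Delta_{xy}(g)|\leqslant4\beta D+C\epsilon S.\tag{4.12}$$

To bound $S$, first take $(x,y)=(c_k,c_{k+1})$. Here $n\leqslant2$, so $S\leqslant2\operatorname{osc}g$. By (4.5) and (4.12),

$$\tfrac14\kappa\ell\operatorname{osc}g\leqslant2D+C\epsilon\operatorname{osc}g.$$

Since $\epsilon=\eta\kappa\ell$ and $\eta$ is small, this gives $\epsilon S\leqslant C\eta D$.

For general nodes, apply that bound to each interval $[c_k,c_{k+1}]$ contained in $[x,y]$, with terminal vector $Q(c_{k+1},y)g$. At most two terms of $S$ remain, one at each end, and neither exceeds $\operatorname{osc}g$. Therefore

$$\epsilon S\leqslant C\eta D+2\epsilon\operatorname{osc}g.$$

Substitution into (4.12) gives $D\leqslant\{1+C(\beta+\eta)\}\Delta_{xy}(g)+C\epsilon\operatorname{osc}g$. Returning to (4.11), and noting that $\beta^2\leqslant C\eta$, we find that

$$|\{Q(x,y)-P^A(x,y)\}g|\leqslant(\beta_{r-1}+C\eta)\Delta_{xy}(g)+C\epsilon\operatorname{osc}g.\tag{4.13}$$

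As $(a,b)$ does not split, (4.5) gives $\epsilon\operatorname{osc}g\leqslant4\eta\Delta_{ab}(g)$ for $g$ defined on $A_b$. For large enough $K_1$, (4.13) therefore implies (4.6). It also implies $\|Q(x,y)-P^A(x,y)\|\leqslant\beta_r$ for all nodes $x<y$.

Finally we derive (4.7). If $[s,t]$ is contained in an interval between adjacent nodes, either Step 5 applies or the error is zero. Otherwise let $x$ and $y$ be the first and last nodes in $[s,t]$. The errors on $(s,x)$ and $(y,t)$ are each at most $\alpha_{r-1}+C\eta$. The first vanishes if $s=a$, and the second if $t=b$. By (2.1) and (4.2), the error on $(s,t)$ exceeds their sum by at most $\beta_r+C\epsilon$. Since $\alpha_r-\alpha_{r-1}\geqslant K_2r\eta$, (4.7) holds when $K_2\geqslant K_1+C$. □

## Appendix: Properties of the processes in Section 3.1

**The first process.** We prove the lower bound in Theorem 3.1. It is trivial for $q=2$, and since $\omega_q$ is non-decreasing we may assume $\epsilon\leqslant1/(2q)$.

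Put $m=q-1$. At position $v$ of a round labelled $i$, the states $0$, $1$ and $i$ have respective probabilities

$$\gamma^v/m,\qquad(1-\epsilon)/m,\qquad(1-\gamma^v+\epsilon)/m.$$

Every other state has probability $1/m$. All these values are at least $\epsilon/q$.

Let $s<t<u$, with $t$ at position $v$ of a round labelled $i$. Writing $\mathcal L$ for conditional law, row $x$ of $P(s,u)-P(s,t)P(t,u)$ equals

$$\sum_jP_{xj}(s,t)\big[\mathcal L\{X(u)\mid X(s)=x,X(t)=j\}-\mathcal L\{X(u)\mid X(t)=j\}\big].$$

Terms with $j\neq0$ vanish, because $X(t)=j$ determines both $H$ and the rest of the current round. The term with $j=0$ vanishes if $s$ and $t$ are in the same round, because $X(t)=0$ then implies $X(s)=0$.

Suppose $s$ is in an earlier round. Given $X(t)=0$, the home is $1$ or $i$. Given also the home, the future is independent of $X(s)$. The norm of the remaining term is thus at most

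$$\big|\Pr\{H=1,X(t)=0\mid X(s)=x\}-P_{x0}(s,t)\,\epsilon\gamma^{-v}\big|.$$

Both quantities in this difference lie in $[0,\epsilon]$, since $P_{x0}(s,t)\leqslant\gamma^v$. Hence $\operatorname{def}(P)\leqslant\epsilon$.

Each of the following one-step moves has probability at least $\gamma-\epsilon\geqslant1-1/q$ under $P$:

- $1\to1$, at any step;
- $j\to j$, for $j\geqslant2$, at a step ending in a round not labelled $j$;
- $i\to0$, on entering a round labelled $i$;
- $0\to0$, within a round;
- $0\to1$, on leaving a round.

From any state at the end of a round, these moves provide a path to state $1$ in exactly $mL$ steps.

Suppose an exact family $Q$ is uniformly within $\delta<1-1/m$ of $P$. Each listed move then has $Q$-probability at least $1/m-1/q>0$. So column $1$ of $Q(nL,nL+mL)$ is bounded below by a positive constant, uniformly in $n\geqslant1$. By Doeblin's argument, the distances between the rows of $Q(L,nL)$ tend to zero as $n\to\infty$.

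However, rows $1,2,\ldots,m$ of $P(L,nL)$ are supported on the disjoint sets $\{0,1\},\{2\},\ldots,\{m\}$. The corresponding rows of $Q(L,nL)$ give their respective sets mass at least $1-\delta$. Adding, and letting $n\to\infty$, we obtain $m(1-\delta)\leqslant1$, a contradiction. Thus $\operatorname{dist}(P)\geqslant1-1/m=(q-2)/(q-1)$. □

**The second process.** We prove Theorem 3.3(b). Here $\theta$ is small, and implied constants may depend on $q$.

Let $\Gamma$ be the permutation matrix of the cycle $0\to1\to2\to0$, fixing the other states. For each $s$, $X(s)$ is uniform and independent of $N$. Hence $P(s,t)=\mathrm E\,\Gamma^{N(t-s)}$.

Let $\xi$ be a cube root of unity, and put $\chi(t)=\mathrm E\,\xi^{N(t)}$. The two exponential phases form a Markov chain with stationary law $\pi=(1,\theta)/(1+\theta)$, and

$$\chi(t)=\pi\exp\left\{t\begin{pmatrix}-1&1\\ \xi/\theta&-1/\theta\end{pmatrix}\right\}\begin{pmatrix}1\\1\end{pmatrix}.$$

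Thus $\chi$ is a linear combination of $e^{z_1t}$ and $e^{z_2t}$, where $z_1$ and $z_2$ solve $(1+z)(1+\theta z)=\xi$. These roots satisfy

$$z_1=\xi-1-\theta\xi(\xi-1)+O(\theta^2),\qquad z_2=-\theta^{-1}+O(1).$$

Since $\chi(0)=1$ and $\chi'(0)=(\xi-1)/(1+\theta)$, the coefficient of $e^{z_2t}$ is $\{\chi'(0)-z_1\}/(z_2-z_1)=O(\theta^2)$. Diagonalizing $\Gamma$, we conclude that, uniformly in $0\leqslant s<t\leqslant1$,

$$P(s,t)=e^{(t-s)\Xi}+O(\theta^2),\qquad\Xi=(1+\theta)(\Gamma-I)-\theta(\Gamma^2-I).$$

It follows that $\operatorname{def}(P)=O(\theta^2)$.

The entry $\Xi_{02}=-\theta$ is negative, which is the familiar obstruction in the embedding problem (Kingman 1962). We show that inhomogeneous chains cannot avoid it. Let $Q$ be an exact family attaining $\operatorname{dist}(P)$, and put $\delta=\operatorname{dist}(P)+\theta^2$. Define

$$G_k=e^{k\Xi/n},\qquad E_k=Q(0,k/n)-G_k,\qquad A_k=Q\{k/n,(k+1)/n\}-I.$$

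Then $E_k=O(\delta)$, and exactness gives

$$A_k=(e^{\Xi/n}-I)+G_k^{-1}(E_{k+1}-E_k)-G_k^{-1}E_kA_k.$$

The sequence $G_k^{-1}$ is bounded and has bounded variation, uniformly in $n$. Summation by parts therefore yields

$$\sum_{k=0}^{n-1}A_k=\Xi+O(n^{-1})+O(\delta)+O\bigg(\delta\sum_{k=0}^{n-1}\|A_k\|\bigg).\tag{A.1}$$

Now $\|A_k\|\leqslant-\operatorname{tr}A_k$. If $\delta$ is below a sufficiently small constant depending on $q$, taking traces in (A.1) shows that $\sum_k\|A_k\|=O(1)$. The $(0,2)$ entry on the left of (A.1) is non-negative, so letting $n\to\infty$ gives $\theta=O(\delta)$. This conclusion is trivial if $\delta$ is not below that constant.

Hence $\operatorname{dist}(P)\geqslant c'(q)\theta$ for some $c'(q)>0$ and all sufficiently small $\theta$. Taking $\theta$ to be a small enough multiple of $\epsilon^{1/2}$, the multiple depending only on $q$, completes the proof. □
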